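\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\tab}{\hspace*{0.3in}}
\newcommand{\rem}[1]{\hfill\mbox{\em---#1}}

\begin{document}

\title{Mixed Packing and Covering by Descent on a Single Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Young's theorem that linear programs with
non-negative coefficients can be solved approximately, sequentially
or in parallel, in time independent of their width.

The proof adds one variable, a clock, and does coordinate descent on
one sum of exponentials. Whenever no original variable can usefully
be raised, the clock can be. Correctness then follows from the signs
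of the partial derivatives, and the number of phases is fixed in
advance.

With one more lemma, which the theorem does not need, the factor
$\eps^{-4}$ in the parallel time drops to $\eps^{-2}$, up to
logarithms.
\end{abstract}

\section{Background}

A {\em mixed packing and covering problem} asks for a non-negative
vector meeting both upper and lower bounds on linear forms with
non-negative coefficients. Suppose it has $m$ constraints, $n$
variables and $Z$ non-zero coefficients, at most $d$ per variable.
Early Lagrangian-relaxation algorithms for such problems \cite{PST}
slow down as the {\em width}, a numerical parameter of the instance,
grows. Young removed this dependence.

\begin{theorem}[Young \cite{Y01}]
Mixed packing and covering can be solved deterministically, within a
factor $1+\eps$,
\begin{enumerate}
\item[(i)] in $O((md+Z)\log(m)/\eps^2)$ operations;
\item[(ii)] in parallel time $\eps^{-4}$ times a polylogarithm of
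the input size, with an operation count within a logarithmic factor
of that in~(i).
\end{enumerate}
\end{theorem}

Young writes (i) without $Z$, because he charges $O(md)$ for a sweep
through all the variables. That is right when $Z=O(md)$, for example
when $n=O(m)$. In general a sweep reads the whole input, so we show
its cost. In (ii) he calls the two operation counts comparable. We
prove the precise count that he gave later \cite{Y14}.

Young's proof approximates the largest packing row by a smooth
maximum and the smallest covering row by a smooth minimum. It bounds
the error in linearizing each and compares their growth at every
step. It then shows that an out-of-date normalizing factor can stand
in for the true one, and bounds the number of phases by the growth of
that factor \cite[Lemmas 1--6]{Y01}.

Later work gave nearly linear sequential time \cite{Y14,CQ,Q} and an
$\eps^{-3}$ parallel bound \cite{MRWZ}. The algorithms closest to ours
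are those of \cite{Y14}, whose correctness proof follows the original,
and of Bernstein, Gupta and Wang \cite{BGW}. Both replace the
normalizing factor by a threshold that grows geometrically. In
\cite{BGW} it grows on a fixed schedule, so that the smooth maximum
and minimum leave the algorithm, though they remain in the analysis.

We borrow several things. The step rules go back to Garg and
K\"onemann \cite{GK}, Fleischer \cite{F}, and Luby and Nisan
\cite{LN}. Their use for mixed problems, the dropping of satisfied
rows, the weak-duality test and the two ways of counting increments
are Young's \cite{Y01,Y14}. Total weight is the usual potential for
multiplicative weights \cite{AHK}, including width-dependent
algorithms for mixed constraints \cite{K}. Descent in steps too small
to change the sign of a derivative appears, for pure packing or
covering, in \cite{AK,AO}.

Our contribution is to make the threshold a coordinate of the
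potential. Ending a phase then becomes a descent step like any other,
and one observation (Lemma~\ref{descent}) covers both. The smooth
maximum and minimum, their error estimates, the normalizing factor and
the count of phases all disappear. Sections~\ref{sec:generic}
to~\ref{sec:par} prove the theorem from scratch.
Section~\ref{sec:fast} is an optional improvement.

\begin{figure*}[t]
\centering
\parbox{0.92\textwidth}{
{\bf in:} normalized $P,C$, and $\eps\le 1/10$\\
{\bf out:} `infeasible', or $x\ge0$ with $Px\le 1+12\eps$ and
$Cx\ge1$
\smallskip

1. Set $t\leftarrow0$, and $x_j\leftarrow1/n$ for each $j$.

2. Repeat $R$ times: \rem{each repetition is a phase}

3.\tab While some variable is cheap:

4a.\hspace{-0.45em}\tab\tab Pick $\alpha\ge0$, non-zero only on cheap
variables, such that

4b.\hspace{-0.5em}\tab\tab\tab $(P\alpha)_i\le\eps$ for all $i$, and
$(C\alpha)_i\le\eps$ for all live $i$.

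5.\tab\tab Set $x\leftarrow x+\alpha$. \rem{an increment}

6.\tab If $|v|>e^{2\eps}|u|$, return `infeasible'.
\rem{$(u,v)$ is the certificate}

7.\tab Set $t\leftarrow t+\eps$. \rem{a tick}

8. Return $x/((1-5\eps)N)$.
}
\caption{The generic algorithm. The weights $u,v$ and the terms
``live'' and ``cheap'' refer to the current $x$ and $t$.}
\label{alg}
\end{figure*}

\section{Mixed Packing and Covering}\label{sec:generic}

The problem is the following.

\smallskip\noindent
{\sc Input:} Non-negative matrices $P,C$, non-negative vectors $p,c$,
and $\eps\in(0,1)$.

\noindent
{\sc Output:} A vector $x\ge0$ with $Px\le(1+\eps)p$ and $Cx\ge c$,
or a certificate that no $x\ge0$ has $Px\le p$ and $Cx\ge c$.
\smallskip

We first remove trivial cases. A covering row with $c_i=0$ is
vacuous, and a packing row with $p_i=0$ fixes its variables at zero.
A variable in no packing row can be made large enough to satisfy
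every row containing it. An empty row is vacuous or unsatisfiable.
After removing these we may assume that rows of both kinds remain.
Scale the rows so that $p$ and $c$ are all ones, and then the
variables so that each column of $P$ has largest entry~$1$. Thus
$m,n\le Z$, and $x_j\le\max Px$ for every $x\ge0$.

Since $\eps$ can be divided by $12$, it is enough to achieve the
factor $1+12\eps$ for $\eps\le1/10$. As in \cite{Y01}, arithmetic
operations and exponentials have unit cost. Put
\[
R=\lceil\ln(4m)/\eps^2\rceil,\qquad N=\eps R,\qquad
\rho=e^{-4\eps}.
\]

The algorithm (Fig.~\ref{alg}) runs a clock $t$ from $0$ to $N$. It
tries to hold the packing rows below $t$ and the covering rows above
$\rho t$, and penalizes failure exponentially.

\begin{definition}
Covering row $i$ is {\em live} if $(Cx)_i<N$. The {\em weights} of
the packing rows and the live covering rows are
\[
u_i=e^{(Px)_i-t},\qquad v_i=e^{\rho t-(Cx)_i}.
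\]
Other covering rows have $v_i=0$. Writing $|\cdot|$ for the sum of
the entries, let
\[
\Phi=|u|+|v|,\qquad a=P^{\sf T}u,\qquad b=C^{\sf T}v.
\]
Variable $j$ is {\em cheap} if $b_j>e^{2\eps}a_j$.
\end{definition}

With the set of live rows held fixed,
\begin{equation}\label{grad}
\frac{\partial\Phi}{\partial x_j}=a_j-b_j,\qquad
\frac{\partial\Phi}{\partial t}=\rho|v|-|u|.
\end{equation}

\begin{lemma}\label{descent}
No increment or tick increases $\Phi$.
\end{lemma}
\begin{proof}
Make the move along a straight line, and update the set of live rows
only afterwards, which can only lower $\Phi$. For each coordinate
being raised, the subtracted term in (\ref{grad}) starts out at least
$e^{2\eps}$ times the other. For $x_j$ this is cheapness. For $t$,
line~6 ensures $|u|\ge e^{-2\eps}|v|=e^{2\eps}\rho|v|$. No exponent
moves by more than $\eps$, so each term changes by a factor of at most
$e^{\eps}$. Hence these derivatives stay non-positive throughout the
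move.
\end{proof}

\begin{lemma}\label{correct}
At all times $Px\le(1+\eps)N$. Any answer the algorithm returns is
correct.
\end{lemma}
\begin{proof}
At the start $Px\le1$, so $\Phi\le em$. By Lemma~\ref{descent}, every
weight is always below $4m\le e^{\eps N}$, so every exponent is below
$\eps N$. Hence
\[
(Px)_i\le t+\eps N\le(1+\eps)N .
\]
At line~8 we have $t=N$, so every covering row, live or not, has
\[
(Cx)_i\ge\rho N-\eps N\ge(1-5\eps)N .
\]
The ratio of the two bounds is at most $1+12\eps$.

At line~6 no variable is cheap. So if $x^*\ge0$ satisfies $Px^*\le1$
and $Cx^*\ge1$, then
\[
|v|\;\le\;b\cdot x^*\;\le\;e^{2\eps}\,a\cdot x^*\;\le\;e^{2\eps}|u|,
\]
and the algorithm does not return `infeasible'.
\end{proof}

It remains to choose the increments and count them. An increment can
only raise $a$ and lower $b$, so
\begin{equation}\label{shrink}
\text{\em within a phase, the cheap set only shrinks.}
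\end{equation}

\section{Sequential Algorithm}\label{sec:seq}

In each phase, visit $j=1,\dots,n$ in turn. While $j$ is cheap, raise
$x_j$ alone by the most that line~4b allows. By (\ref{shrink}), one
such sweep leaves no variable cheap.

\begin{corollary}\label{seq}
This algorithm makes $O(m\log(m)/\eps^2)$ increments and uses
$O((md+Z)\log(m)/\eps^2)$ operations.
\end{corollary}
\begin{proof}
Each increment adds exactly $\eps$ to some packing row or live
covering row, and leaves that row below $2N$. So there are at most
$2mN/\eps=2mR$ increments. If we store $Px$ and $Cx$, then testing or
raising $x_j$ takes time linear in the number of non-zeros in column
$j$. Thus each increment costs $O(d)$, and the rest of a phase costs
$O(Z)$.
\end{proof}

\section{Parallel Algorithm}\label{sec:par}

Now take $\alpha_j=x_j/(2R)$ for all cheap $j$ at once. Packing rows
and live covering rows are below $2N=2\eps R$, so line~4b holds.

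\begin{corollary}\label{par}
This algorithm runs in parallel time $O(\log^2(m)\log^2(Z)/\eps^4)$,
and its operation count is
\[
O\big(Z\log(m)\log(n\log(m)/\eps)/\eps^2\big).
\]
\end{corollary}
\begin{proof}
Each $x_j$ stays between $1/n$ and $2N\le R$, and each raise
multiplies it by $1+1/(2R)$. So it is raised at most
$K=O(R\log(nR))$ times in the whole run. By (\ref{shrink}), a variable
raised in the last increment of a phase is raised in all of them.
Hence there are at most $K$ increments per phase, and at most
$\min(R,n)K$ altogether. This is $O(R^2\log Z)$, because
$\ln(nR)\le2\ln n+R/n$.

At the start of each phase, list the non-zeros of the cheap columns,
once by row and once by column. An increment updates the rows in the
lists, retests the columns in the lists, and discards those no longer
cheap. With prefix sums this takes $O(\log Z)$ time and a number of
operations linear in the length of the lists. Each non-zero takes part
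in at most $K$ increments, and the rest of a phase takes $O(\log Z)$
time and $O(Z)$ operations. The total is $O(Z(K+R))$ operations.
\end{proof}

Lemma~\ref{correct} and Corollaries~\ref{seq} and~\ref{par} prove the
theorem.

\section{Faster Parallel Algorithm}\label{sec:fast}

A tick can make a variable only slightly cheap. So if $j$ is still
cheap later in the phase, the increments so far have barely changed
$a_j$ and $b_j$. This suggests that repeating a fraction of them is
safe. The one obstacle is a tiny packing weight that is growing very
fast. We exclude it by putting a floor under the weights, as is done
for tracking experts \cite{HW}.

Let $L=\ln(4mR)$ and $\eta=1/(8L)$. Change the parallel algorithm in
two ways.
\begin{itemize}
\item After each tick, lift any packing weight below $1/R$ to $1/R$.
Formally $u_i=e^{(Px)_i+s_i-t}$, where $s_i$ starts at $0$ and is
raised as needed.
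\item In every phase but the first, give each cheap $j$ the step
$\alpha_j=x_j/(4R)+\eta y_j$, where $y$ is the total added to $x$ so
far in the phase. Line~4b is no longer imposed.
\end{itemize}
The lifts add at most $m$ to $\Phi$ over the whole run. So, as long as
no increment has increased $\Phi$, we have $\Phi\le em+m<4m$, and the
proof of Lemma~\ref{correct} applies because $s_i\ge0$.

\begin{lemma}
The new increments do not increase $\Phi$.
\end{lemma}
\begin{proof}
By induction, $\Phi<4m$ before the increment. Let $j$ be cheap, and
let bars denote values at the start of the phase. Before the last tick
$j$ was not cheap, and lifts only raise $a_j$, so
$\bar b_j\le e^{4\eps}\bar a_j$. Thus
\[
e^{2\eps}\bar a_j\le e^{2\eps}a_j<b_j\le\bar b_j\le e^{4\eps}\bar a_j,
\]
which gives
\begin{equation}\label{drift}
\bar a_j\ge e^{-2\eps}a_j,\qquad \bar b_j\le e^{2\eps}b_j .
\end{equation}

As in Lemma~\ref{descent}, hold the live rows fixed. It suffices to
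show that $a_j$ and $b_j$ change by factors of at most $e^{\eps}$
during the move. We have $0\le\alpha\le x/(4R)+\eta y$, and adding
$x/(4R)$ moves each exponent by at most $\eps/2$. So we need only show
that adding $\eta y$ changes $a_j$ and $b_j$ by factors of at most
$e^{\eps/2}$.

For a packing row, $e^{(Py)_i}=u_i/\bar u_i\le4mR$, so
$0\le(Py)_i\le L$. For $0\le z\le L$,
\[
e^{\eta z}\le1+(1-e^{-z})/4 ,
\]
since the left side is convex, the right side is concave, and the
inequality holds at both ends (at $z=L\ge1$ the left side is below
$1.14$ and the right is above $1.15$). Take $z=(Py)_i$, multiply by
$P_{ij}u_i$, sum, and use (\ref{drift}):
\[
\sum_iP_{ij}u_ie^{\eta(Py)_i}\le a_j+\frac{a_j-\bar a_j}{4}
\le e^{\eps/2}a_j .
\]

For a covering row, $v_ie^{(Cy)_i}\le\bar v_i$. Apply Jensen's
inequality to $z\mapsto z^{-\eta}$ with probabilities $C_{ij}v_i/b_j$,
and use (\ref{drift}):
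\[
\sum_i\frac{C_{ij}v_i}{b_j}\,e^{-\eta(Cy)_i}
\ge\Big(\frac{\bar b_j}{b_j}\Big)^{-\eta}\ge e^{-\eps/2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{fast}
The modified algorithm solves the problem in parallel time
$O(\log^4(Z/\eps)/\eps^2)$, with the operation count of
Corollary~\ref{par}.
\end{corollary}
\begin{proof}
Each raise multiplies $x_j$ by at least $1+1/(4R)$. So, as before, a
variable is raised $O(R\log(nR))$ times. This bounds both the
operation count and the length of the first phase.

In a later phase, by (\ref{shrink}), some $x_j$ is raised in every
increment. The first increment makes $y_j\ge1/(4nR)$, each further one
multiplies $y_j$ by at least $1+\eta$, and $y_j\le x_j\le R$. So the
phase has $O(L\log(nR))$ increments. In all there are
$O(RL\log(nR))$ increments, each taking $O(\log Z)$ time.
\end{proof}

\section{Final Remarks}

Young's reduction from optimization to feasibility \cite{Y01} treats
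the solver as a black box, so it can be used with any of the
algorithms here.

Young asked whether the parallel $\eps^{-4}$ could be lowered to
$\eps^{-3}$ or $\eps^{-2}$. Mahoney, Rao, Wang and Zhang \cite{MRWZ}
obtained the first, and Corollary~\ref{fast} gives the second. We know
of no earlier proof of that corollary, but do not claim priority for
the bound. Diakonikolas and Kornowski \cite{DK} report only that no
known algorithm for mixed problems beats $\eps^{-2}$, and their list
includes a 2026 paper (their [OV26]) that we have not seen. For pure
packing and covering they reach $\eps^{-1}$. Can the same be done for
mixed problems?

\begin{thebibliography}{99}\small

\bibitem{AO} Z.~Allen-Zhu and L.~Orecchia. Using optimization to
break the epsilon barrier: a faster and simpler width-independent
algorithm for solving positive linear programs in parallel. In
{\em SODA}, 2015.

\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative
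weights update method: a meta-algorithm and applications.
{\em Theory of Computing}, 8, 2012.

\bibitem{AK} B.~Awerbuch and R.~Khandekar. Stateless distributed
gradient descent for positive linear programs. In {\em STOC}, 2008.

\bibitem{BGW} A.~Bernstein, A.~Gupta, and Z.~Wang. Distributed load
balancing on unrelated machines. arXiv:2607.10075, 2026.

\bibitem{CQ} C.~Chekuri and K.~Quanrud. Randomized MWU for positive
LPs. In {\em SODA}, 2018.

\bibitem{DK} J.~Diakonikolas and G.~Kornowski. Nearly-tight oracle
complexity of packing and covering linear programs.
arXiv:2611.30805, 2026.

\bibitem{F} L.~Fleischer. Approximating fractional multicommodity
flow independent of the number of commodities. {\em SIAM J. Discrete
Math.}, 13(4), 2000.

\bibitem{GK} N.~Garg and J.~K\"onemann. Faster and simpler algorithms
for multicommodity flow and other fractional packing problems. In
{\em FOCS}, 1998.

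\bibitem{HW} M.~Herbster and M.~K. Warmuth. Tracking the best expert.
{\em Machine Learning}, 32, 1998.

\bibitem{K} V.~Kolmogorov. Multiplicative weights for mixed block
constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

\bibitem{LN} M.~Luby and N.~Nisan. A parallel approximation algorithm
for positive linear programming. In {\em STOC}, 1993.

\bibitem{MRWZ} M.~W. Mahoney, S.~Rao, D.~Wang, and P.~Zhang.
Approximating the solution to mixed packing and covering LPs in
parallel $\tilde O(\eps^{-3})$ time. In {\em ICALP}, 2016.

\bibitem{PST} S.~Plotkin, D.~Shmoys, and \'E.~Tardos. Fast
approximation algorithms for fractional packing and covering
problems. {\em Math. Oper. Res.}, 20(2), 1995.

\bibitem{Q} K.~Quanrud. Nearly linear time approximations for mixed
packing and covering problems without data structures or
randomization. In {\em SOSA}, 2020.

\bibitem{Y01} N.~E. Young. Sequential and parallel algorithms for
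mixed packing and covering. In {\em FOCS}, 2001. arXiv:cs/0205039.

\bibitem{Y14} N.~E. Young. Nearly linear-work algorithms for mixed
packing/covering and facility-location linear programs.
arXiv:1407.3015, 2014.

\end{thebibliography}

\end{document}
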